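# Covert Bayesian Quickest Change Detection with a Hidden Changepoint

Claude

*Autonomous unpublished manuscript*

## Abstract

Lo and Bloch showed that, under their expected covertness budget (ECB), covert probing improves the delay of Bayesian quickest change detection only at second order. We determine how much more is possible when the sensor can also learn about the change passively and the adversary cannot. We consider finite-alphabet channels with conditionally independent outputs, for which probing is more informative than listening. The parameter $\rho$ of the geometric prior and the false-alarm level $\alpha$ both vanish, with $\ln\alpha/\ln\rho\to\lambda<\infty$. In this setting, any fixed ECB leaves the first-order delay at its passive value. Under the relative entropy constraint that the ECB replaces, we find the exact first-order delay. It is strictly smaller, and it is attained with vanishing relative entropy. The constant is the value of a deterministic control problem constrained by a sparse-mixture detection boundary, and it has a closed form under an explicit condition. The ECB overstates the optimal delay by a factor whose supremum over these channels is $2(1+\lambda)$.

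## I. Introduction

The square-root law of covert communication [2], [3] also limits covert sensing [4], [5]. Lo and Bloch [1] recently extended it to Bayesian quickest change detection. In their problem, Alice probes a channel to detect a change of state, while Eve tests whether any probing takes place. They bound Eve's relative entropy by the ECB and prove that, for a fixed prior, a fixed ECB reduces the delay by only $\Theta(\sqrt{|\ln\alpha|})$.

Two features of [1] prompt this paper. Passive observations are assumed to be useless, since otherwise Alice could detect the change without probing. In addition, the derivation of the ECB starts by conditioning on the changepoint, which amounts to revealing it to Eve. We show that when passive observations are useful to Alice alone and changes are rare, this conditioning is costly at first order, and we compute the cost exactly. Our assumptions and asymptotic regime differ from those of [1], whose theorems are not contradicted.

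That an unknown transmission time helps covert communication is due to Bash, Goeckel and Towsley [6]; see also [7], [8]. There the transmitter chooses one slot and is otherwise silent. Here the time is chosen by Nature and is unknown to Alice as well. She inevitably reacts to false cues, and these reactions must also stay hidden. This leads to the sparse-mixture detection problem of Ingster [9], Donoho and Jin [10], and Cai and Wu [11], except that the mixture is generated by an arbitrary feedback policy. Our counting test adapts the exceedance counts used in that literature.

Switching to a costly experiment when a change looks likely is familiar from data-efficient change detection [12], [13]. Staged confirmation of a cue appears in asynchronous communication [14]. These works constrain sampling cost rather than detectability, and the budgets of [13] cause no first-order loss, whereas covertness does. In [15] the covert party is the one causing the change.

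The intuition is as follows. Put $A=\ln(1/\rho)$. Alice needs about $(1+\lambda)A$ nats of evidence to stop. During the roughly $e^A$ steps before the change, noise produces $\sigma A$ nats about $e^{(1-\sigma)A}$ times. Eve notices more than about $e^{A/2}$ probes, so the first $A/2$ nats must be collected passively. After that, Alice can probe at a positive rate, because Eve does not know where to look.

Under assumptions (A1)–(A3) of Sec. III and in the regime above, we make three contributions. First, we prove a converse for all causal policies. Second, we construct a policy that matches it to first order with vanishing relative entropy. Third, we evaluate the resulting constant. Let $D_0<D_1$ be Alice's passive and active information rates. If probes are not too visible, in the sense of (7) below, the optimal delay divided by $A$ tends to

$$
\underbrace{\frac{1+\lambda}{D_0}}_{\text{ECB}}\;>\;\underbrace{\frac{1}{2D_0}+\frac{1/2+\lambda}{D_1}}_{\text{relative entropy}}\;>\;\underbrace{\frac{1+\lambda}{D_1}}_{\text{no constraint}} .
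$$

For $\lambda=0$, covert probing then closes exactly half of the gap between passive and unconstrained detection.

Secs. II and III give the notation and the model. Sec. IV analyzes what Eve sees of a burst of probes, and Sec. V states the results. Secs. VI and VII prove the converse and achievability. Sec. VIII gives an example.

## II. Notation

Logarithms are natural. We write $\mathbb D$ for relative entropy, $\chi_2$ for the chi-squared divergence, $\mathbf 1$ for an indicator, $(u)^+=\max\{u,0\}$, $Z_i^j=(Z_i,\dots,Z_j)$ and $Z^j=Z_1^j$. Bold letters denote infinite sequences. Unless stated otherwise, the channel is fixed and limits are taken in the regime

$$
A\triangleq\ln(1/\rho)\to\infty,\qquad \alpha\to0,\qquad |\ln\alpha|/A\to\lambda\in[0,\infty). \tag{1}
$$

Estimates are asserted for all sufficiently large $A$, and $c$ denotes a positive constant independent of $A$.

## III. System Model

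The changepoint $\Gamma$ has law $\pi_k=\rho(1-\rho)^{k-1}$, $k\ge1$, and the state is $\theta_t=\mathbf 1\{t>\Gamma\}$. At time $t$, Alice sends $X_t\in\{0,1\}$, where $1$ is a probe. A memoryless channel returns $Y_t$ to Alice and $Z_t$ to Eve, both in finite alphabets. We assume the following.

- **(A1) Conditionally independent outputs.** The channel law is $P^x_\theta(y)Q^x_\theta(z)$.
- **(A2) Listening helps Alice, and probing helps more.** The rates $D_x\triangleq\mathbb D(P^x_1\|P^x_0)$ satisfy $0<D_0<D_1<\infty$.
- **(A3) Eve cannot see the change passively.** We have $Q^0_0=Q^0_1\triangleq Q$. As in [1], $Q^1_\theta\ll Q$ and $Q^1_\theta\ne Q$ for both states.

For example, Alice may have a passive and an active sensor, while Eve hears only Alice's emissions in independent noise. We take $Q$ to have full support and put $\chi_{2,\theta}\triangleq\chi_2(Q^1_\theta\|Q)$.

Policies are those of [1]. Alice draws $X_t\sim\mathrm{Ber}(\beta_t)$, where $\beta_t$ is a function of $(X^{t-1},Y^{t-1})$. The same variables determine whether her stopping time $\tau$ is at most $t$, and $\beta_t=0$ for $t\ge\tau$. The average detection delay and the probability of false alarm are

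$$
\mathrm{ADD}\triangleq\mathbb E(\tau-\Gamma)^+,\qquad \mathrm{PFA}\triangleq\mathbb P\{\tau<\Gamma\}.
$$

Eve knows the policy and observes all of $\boldsymbol Z$. If Alice never probes, its law is $\mathbb Q\triangleq Q^{\otimes\mathbb N}$. By (A1), given $(\Gamma,\boldsymbol X,\boldsymbol Y)$, the $Z_t$ are independent with laws $Q^{X_t}_{\theta_t}$.

Let $\mathbb P_k$ be the law given $\Gamma=k$, and $\mathbb P_\infty$ the law when no change occurs. Define

$$
L_t\triangleq\ln\frac{P_1^{X_t}(Y_t)}{P_0^{X_t}(Y_t)},\qquad S_k(v)\triangleq\sum_{t=k+1}^{k+v}L_t .
$$

The policy cancels from likelihood ratios. Hence, if an event $\mathcal A$ is determined by $(X^{k+v},Y^{k+v})$ and $S_k(v)\le u$ on $\mathcal A$, then

$$
\mathbb P_k(\mathcal A)\le e^{u}\,\mathbb P_\infty(\mathcal A). \tag{2}
$$

## IV. Covertness Analysis of a Burst

Let $Q_\theta^\beta\triangleq(1-\beta)Q+\beta Q^1_\theta$. As in [1, Sec. IV], convexity, the chain rule and $\mathbb D(Q^\beta_\theta\|Q)\le\beta^2\chi_{2,\theta}$ give

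$$
\mathbb D(\mathbb P_{\boldsymbol Z}\|\mathbb Q)\le\sum_k\pi_k\,\mathbb D(\mathbb P_{\boldsymbol Z|\Gamma=k}\|\mathbb Q)\le\mathbb E\sum_t\chi_{2,\theta_t}\beta_t^2\triangleq\mathrm{ECB}. \tag{3}
$$

The middle term is the relative entropy of an Eve who is told $\Gamma$. To analyze the left term directly, we associate three quantities with a probing rate $\beta\in[0,1]$. The first two are

$$
D(\beta)\triangleq(1-\beta)D_0+\beta D_1,\qquad E(\beta)\triangleq\mathbb D(Q_1^\beta\|Q).
$$

For a pair $V=(V_0,V_1)$ of distributions on Eve's alphabet with $V_1\ll Q_0^1$, put

$$
I(\beta,V)\triangleq\mathbb D\big((1-\beta)V_0+\beta V_1\,\|\,Q\big),\qquad
J(\beta,V)\triangleq(1-\beta)\mathbb D(V_0\|Q)+\beta\,\mathbb D(V_1\|Q^1_0).
$$

The third quantity is

$$
\Psi_s(\beta)\triangleq\max_V\,\{sI(\beta,V)-J(\beta,V)\},\qquad s\in[0,1/2].
$$

**Lemma IV.1.** *The map $V\mapsto sI-J$ is concave. The function $\Psi$ is jointly continuous and nonnegative, and $\Psi_s(0)=\Psi_0(\beta)=0$. Moreover, $\Psi_s(\beta)\le\frac12\ln(1+\beta^2\chi_{2,0})$, with equality at $s=1/2$, $\beta=1$.*

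*Proof.* The difference $J-I$ is the mutual information of the channel $V$ with input $\mathrm{Ber}(\beta)$, plus a term linear in $V_1$. Hence $J-sI=(1-s)J+s(J-I)$ is convex. Continuity follows from compactness. The choice $V=(Q,Q_0^1)$ gives $\Psi\ge0$ and $\Psi_0=0$.

With $\bar V=(1-\beta)V_0+\beta V_1$, convexity gives $J\ge\mathbb D(\bar V\|Q_0^\beta)$, with equality if $\beta=1$. Therefore

$$
sI-J\le\frac12\sum_z\bar V(z)\ln\frac{Q_0^\beta(z)^2}{Q(z)\bar V(z)}\le\frac12\ln(1+\beta^2\chi_{2,0}).
$$

The last step is tight for $\bar V\propto (Q_0^\beta)^2/Q$. The remaining claims follow. ∎

Fix $h_1,\dots,h_i>0$ and $b_1,\dots,b_i\in[0,1]$. Take integers $0\le n_l\le m_l$ with $m_l/A\to h_l$ and $n_l/m_l\to b_l$, and let $v=\sum_l m_l$. A *burst* consists of $i$ consecutive blocks, where block $l$ has length $m_l$ and contains exactly $n_l$ probes. The probe positions are uniform and independent across blocks.

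Let $G_\theta$ be the law of Eve's output from a burst in state $\theta$, and let $R_\theta\triangleq G_\theta/Q^{\otimes v}$. All norms are taken under the idle law.

**Lemma IV.2 (Moments of a Burst).** *For $s\in[0,1/2]$ and $p=1/(1-s)$,*

$$
\ln\|R_0\|_p\le A\sum_lh_l\Psi_s(b_l)+o(A),\qquad
\ln\|R_1\|_p^p\le A\sum_lh_l\ln\sum_z Q_1^{b_l}(z)^pQ(z)^{1-p}+o(A).
$$

*Proof.* Both norms factor over blocks, so consider one block with $n$ probes in $m$ slots. We use the method of types [16]. There are polynomially many conditional types $V$. Up to polynomial factors, $V$ has probability $e^{-mJ(n/m,V)}$ in state $0$, and the corresponding output type class has idle probability $e^{-mI(n/m,V)}$.

By symmetry, $R_0$ is constant on each output type class $\mathcal T$. Thus

$$
\|R_0\|_p^p=\sum_{\mathcal T}G_0(\mathcal T)^p\,Q^{\otimes m}(\mathcal T)^{1-p}\le e^{o(m)}\max_V e^{m[(p-1)I-pJ]} .
$$

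Since $p-1=ps$, this gives the first bound. The second holds because the uniform law on words of weight $n$ is at most $m+1$ times the i.i.d. $\mathrm{Ber}(n/m)$ law. ∎

The next lemma provides a pattern that Eve can count and that no policy can make rarer.

**Lemma IV.3 (A Monotone Signature).** *Suppose that some $b_l>0$ and that*

$$
\sigma<\min_{0\le s\le1/2}\Big\{1-s+\sum_lh_l\Psi_s(b_l)\Big\}.
$$

*Then there are $c>0$ and sets $\mathcal E$ of output words such that $q_0\triangleq Q^{\otimes v}(\mathcal E)$ and $q_1\triangleq G_0(\mathcal E)$ satisfy*

$$
q_1\ge2q_0,\qquad e^{(1-\sigma)A}q_1\ge e^{4cA}\max\{1,\sqrt{e^Aq_0}\}. \tag{4}
$$

*In state $0$, every input word gives $\mathcal E$ probability at least $q_0$. Every input word with at least $n_l$ probes in each block $l$ gives it probability at least $q_1$.*

*Proof.* Write $\bar I=\sum_lh_lI(b_l,V^{(l)})$ and $\bar J=\sum_lh_lJ(b_l,V^{(l)})$. The function $1-s+s\bar I-\bar J$ is continuous, affine in $s$, and concave in $(V^{(l)})$. By the minimax theorem, the minimum in the statement equals

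$$
\max_{(V^{(l)})}\Big\{1-\bar J-\tfrac12(1-\bar I)^+\Big\}.
$$

Fix a maximizer. The choice $V^{(l)}=(Q,Q_0^1)$ has $\bar J=0$ and $\bar I>0$, so the maximum exceeds $1/2$ as well as $\sigma$. At the maximizer, therefore,

$$
\bar I>2\bar J,\qquad 1-\sigma-\bar J>0,\qquad \tfrac12-\sigma+\tfrac12\bar I-\bar J>0. \tag{5}
$$

Approximating the maximizer by conditional types gives a product $\mathcal T$ of output type classes with

$$
G_0(\mathcal T)\ge e^{-A\bar J-o(A)},\qquad Q^{\otimes v}(\mathcal T)\le e^{-A\bar I+o(A)}.
$$

On $\mathcal T$, the ratio $R_0$ equals a constant $\gamma\ge e^{A(\bar I-\bar J)-o(A)}$. Set $\mathcal E=\{R_0\ge\gamma\}$. Then $q_1\ge G_0(\mathcal T)$ and $q_0\le q_1/\gamma$, so

$$
q_1/\sqrt{q_0}\ge\sqrt{\gamma q_1}\ge e^{A(\bar I/2-\bar J)-o(A)}.
$$

Now (5) implies (4).

Let $r=Q_0^1/Q$. The function $R_0$ is a polynomial with nonnegative coefficients in the variables $r(z_t)$, symmetric within each block. Also, $r(Z)$ is stochastically larger under $Q_0^1$ than under $Q$. The probability of $\mathcal E$ thus depends only on the number of probes in each block and is nondecreasing in each of these numbers. ∎

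## V. Alice's Policy as a Deterministic Optimization

Let $\mathrm{ADD}^\star_{\rm RE}$ be the infimum of the ADD subject to $\mathrm{PFA}\le\alpha$ and $\mathbb D(\mathbb P_{\boldsymbol Z}\|\mathbb Q)\le\delta$. Define $\mathrm{ADD}^\star_{\rm ECB}$ in the same way with the constraint $\mathrm{ECB}\le\delta$.

**Definition V.1.** A *profile* of length $T$ is a step function $b:[0,T]\to[0,1]$. Its *evidence* and its *detection boundary* are

$$
\sigma_b(t)\triangleq\int_0^tD(b(u))\,du,\qquad
B_b(t)\triangleq\min_{0\le s\le1/2}\Big\{1-s+\int_0^t\Psi_s(b(u))\,du\Big\}.
$$

The profile is *feasible* if

- **(C1)** $\sigma_b(T)\ge1+\lambda$;
- **(C2)** $\int_0^TE(b(u))\,du\le1$;
- **(C3)** $\sigma_b(t)\ge B_b(t)$ whenever $\int_0^tb(u)\,du>0$.

Let $T^\star$ be the infimum of the lengths of feasible profiles.

A profile describes the probing rate after the change, with time and evidence measured in units of $A$. Condition (C1) controls false alarms, (C2) hides the true burst, and (C3) hides the false ones. Note that $B_b$ is nondecreasing and takes values in $[1/2,1]$.

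**Theorem V.2 (Optimal First-Order Delay).** *Assume (A1)–(A3) and (1). For every fixed $\delta>0$,*

$$
\frac{\mathrm{ADD}^\star_{\rm RE}}{A}\to T^\star,\qquad \frac{\mathrm{ADD}^\star_{\rm ECB}}{A}\to\frac{1+\lambda}{D_0}.
$$

This follows from Theorems VI.4 and VII.4 below. We first evaluate the constant.

**Theorem V.3 (Size of the Gain).** *Assume (A1)–(A3). Let $\kappa=\lambda+1/2$, and let $\beta^\star$ be the largest $\beta\in[0,1]$ with $\kappa E(\beta)\le D(\beta)$. Then*

$$
\frac1{2D_0}+\frac{\kappa}{D(\beta^\star)}\le T^\star<\frac{1+\lambda}{D_0}. \tag{6}
$$

*The first inequality is an equality if and only if $\Psi_{1/2}(\beta^\star)\le D(\beta^\star)$. In particular, $T^\star=\frac1{2D_0}+\frac{\kappa}{D_1}$ if and only if*

$$
D_1\ge\max\Big\{\kappa\,\mathbb D(Q_1^1\|Q),\ \tfrac12\ln(1+\chi_{2,0})\Big\}. \tag{7}
$$

*Proof.* Let $t_0=1/(2D_0)$. Consider the profile that idles until $t_0$ and then uses rate $\beta$ for a time $\kappa/D(\beta)$. Taking $s=1/2$ in (C3) shows that it is feasible if $\kappa E(\beta)\le D(\beta)$ and $\Psi_{1/2}(\beta)\le D(\beta)$. Both hold for small $\beta>0$, which gives the strict inequality in (6). Taking $\beta=\beta^\star$ attains the left side of (6) under the stated condition.

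Since $B_b\ge1/2$, every feasible profile idles until $t_0$. Let $u$ be its remaining length and $\bar\beta$ its average rate there. Then $uD(\bar\beta)\ge\kappa$ by (C1), and $uE(\bar\beta)\le1$ by (C2) and Jensen's inequality. Hence $\bar\beta\le\beta^\star$ and $u\ge u^\star\triangleq\kappa/D(\beta^\star)$. This proves (6).

Suppose that equality holds, and take feasible profiles with $u\to u^\star$. Then $\bar\beta\to\beta^\star$. We claim that $b\to\beta^\star$ in $L^1$ after $t_0$. This is immediate if $\beta^\star=1$. Otherwise $u^\star E(\beta^\star)=1$, so the gap in Jensen's inequality vanishes, and the claim follows from the strong convexity of $E$.

Passing to the limit in (C3) at time $t_0+t$, for $0<t<u^\star$, gives an $s_t\in[0,1/2]$ with

$$
tD(\beta^\star)\ge(\tfrac12-s_t)+t\,\Psi_{s_t}(\beta^\star).
$$

Both terms on the right are nonnegative. Letting $t\to0$ gives $s_t\to1/2$, and then $\Psi_{1/2}(\beta^\star)\le D(\beta^\star)$. Finally, by Lemma IV.1, (7) says that $\beta^\star=1$ and $\Psi_{1/2}(1)\le D_1$. ∎

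**Remark V.4.** By (6), the limiting ratio $\mathrm{ADD}^\star_{\rm ECB}/\mathrm{ADD}^\star_{\rm RE}$ lies strictly between $1$ and $2(1+\lambda)$. It approaches $2(1+\lambda)$ when (7) holds and $D_0\to0$. Also, the pre-change divergence $\chi_{2,0}$, which does not enter the expansion in [1], matters here at first order.

**Remark V.5.** For large $\lambda$ we have $\beta^\star=\sqrt{2D_0/(\lambda\chi_{2,1})}+O(1/\lambda)$, so the equality condition holds. Hence, as $\lambda\to\infty$,

$$
T^\star=\frac{\lambda}{D_0}-\frac{D_1-D_0}{D_0^{3/2}}\sqrt{\frac{2\lambda}{\chi_{2,1}}}+O(1).
$$

After multiplication by $A$, this has the square-root form found in [1], with $2\ln(1/\rho)$ in place of the budget $\delta$. The entropy of the changepoint thus acts as the covertness budget.

## VI. First-Order Converse

The first lemma is a version of the standard change-of-measure bound [17].

**Lemma VI.1 (Evidence Needed to Stop).** *If $\mathrm{PFA}\le\alpha$, $w=O(A)$ and $\eta>0$, then*

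$$
\mathbb P\{\tau\le\Gamma+w,\ S_\Gamma(w)\le(1+\lambda-\eta)A\}\to0 .
$$

*Proof.* As in [1], $\mathrm{PFA}=\sum_k\pi_k\mathbb P_\infty\{\tau<k\}=\mathbb E_\infty(1-\rho)^\tau$. By (2), the probability in question is at most

$$
\alpha+e^{(1+\lambda-\eta)A}\sum_k\pi_k\mathbb P_\infty\{k\le\tau\le k+w\}
\le\alpha+e^{(1+\lambda-\eta)A}\,\frac{(w+1)\rho\,\alpha}{(1-\rho)^{w+1}} .
$$

This vanishes because $\rho\alpha=e^{-(1+\lambda+o(1))A}$. ∎

Fix $K\in\mathbb N$ and $h>0$, and put $m=K\lfloor hA/K\rfloor$. A *grid profile* takes a value $b_l\in\{0,1/K,\dots,1\}$ on each interval $((l-1)h,lh]$, $l\le K$. Given such a profile, let $\mathcal H_k^i$ be the event that, for every $l\le i$, Alice sends at least $b_lm$ probes during $(k+(l-1)m,\,k+lm]$.

Put $N=\lceil Ae^A\rceil$, so that $\mathbb P\{\Gamma>N\}\to0$. We use the data-processing bound

$$
\mathbb P(\mathcal R)\le\frac{\mathbb D(\mathbb P_{\boldsymbol Z}\|\mathbb Q)+\ln2}{\ln(1/\mathbb Q(\mathcal R))} \tag{8}
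$$

for events $\mathcal R$ determined by $\boldsymbol Z$.

**Lemma VI.2 (The True Burst).** *Let $b$ be a grid profile and $\bar E=h\sum_lE(b_l)$. Then $\mathbb P(\mathcal H_\Gamma^K)\to0$ in each of the following cases:*

1. *$\bar E>1$ and $\mathbb D(\mathbb P_{\boldsymbol Z}\|\mathbb Q)=o(A)$;*
2. *$\bar E>0$ and $\mathrm{ECB}=o(A)$.*

*Proof.* Let

$$
U_k=\sum_{l=1}^K\ \sum_{t=k+(l-1)m+1}^{k+lm}\ln\frac{Q_1^{b_l}(Z_t)}{Q(Z_t)} .
$$

Markov's inequality gives $\mathbb Q\{U_k\ge uA\}\le e^{-uA}$.

Condition on $\Gamma=k$ and on inputs in $\mathcal H^K_k$. The summands are then independent and almost surely bounded. Each is nondecreasing in $Q_1^1(Z_t)/Q(Z_t)$, so extra probes cannot lower its mean. Thus $U_k$ has mean at least $m\sum_lE(b_l)$. By Chebyshev's inequality,

$$
\mathbb P(\mathcal H_\Gamma^K\cap\{U_\Gamma<uA\})\to0\qquad\text{for every }u<\bar E.
$$

In case 1, take $u\in(1,\bar E)$ and apply (8) to $\{\max_{k\le N}U_k\ge uA\}$. This event has $\mathbb Q$-probability at most $Ne^{-uA}$.

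In case 2, take $u\in(0,\bar E)$ and apply the same bound to the pair $(\Gamma,\boldsymbol Z)$ and the event $\{U_\Gamma\ge uA\}$. The relative entropy of this pair from $\pi\times\mathbb Q$ is the middle term of (3). ∎

The main step shows that a policy which probes early after the change must have done the same many times before it.

**Lemma VI.3 (The False Bursts).** *Let $b$ be a grid profile with $b_1+\dots+b_i>0$, and let $\sigma<B_b(ih)$. Put $v=im$ and $\mathcal A_k=\mathcal H_k^i\cap\{S_k(v)\le\sigma A\}$. If $\mathbb D(\mathbb P_{\boldsymbol Z}\|\mathbb Q)=o(A)$, then $\mathbb P(\mathcal A_\Gamma)\to0$.*

*Proof.* Take $c,\mathcal E,q_0,q_1$ from Lemma IV.3, and put

$$
M=e^{(1-\sigma-c)A},\qquad H=e^{cA}\max\{1,\sqrt{e^Aq_0}\}.
$$

By (4), $Mq_1\ge e^{2cA}H$, and in particular $M\ge1$. With $j$ ranging over the positive integers among $k-v,k-2v,\dots$, define

$$
C_k=\sum_j\mathbf 1\{\mathcal A_j\},\qquad \Delta_k=\sum_j\big(\mathbf 1\{Z_{j+1}^{j+v}\in\mathcal E\}-q_0\big).
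$$

**Step 1: Many false bursts precede the change.** On any sample path, each residue class modulo $v$ contains at most $\lceil M\rceil$ indices $k$ for which $\mathcal A_k$ occurs and $C_k<M$. Since $C_k$ is determined by $(X^k,Y^k)$ and $\pi_k\le\rho$, (2) gives

$$
\mathbb P(\mathcal A_\Gamma\cap\{C_\Gamma<M\})\le\rho e^{\sigma A}\,\mathbb E_\infty\sum_k\mathbf 1\{\mathcal A_k,\ C_k<M\}\le2ve^{-cA}\to0 .
$$

**Step 2: Eve's count is rarely large.** Let $\mathcal R=\{\max_{k\le N}\Delta_k\ge H\}$. Under $\mathbb Q$, along each residue class, $\Delta_k$ is a centered random walk with step variance at most $q_0$. Kolmogorov's inequality, summed over the classes, gives

$$
\mathbb Q(\mathcal R)\le Nq_0/H^2\le e^{-cA}.
$$

By (8), $\mathbb P(\mathcal R)\to0$.

**Step 3: False bursts make the count large.** Condition on $(\Gamma,\boldsymbol X,\boldsymbol Y)$ with $\Gamma\le N$ and $C_\Gamma\ge M$. The windows in $\Delta_\Gamma$ are disjoint and lie in state $0$. By Lemma IV.3, each lands in $\mathcal E$ with probability at least $q_0$, and at least $M$ of them do so with probability at least $q_1$.

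Hence $\Delta_\Gamma$ has mean $\mu\ge Mq_1/2\ge e^{2cA}H/2$ and variance at most $\mu+Nq_0$. The conditional probability that $\Delta_\Gamma<H$ is at most $4(\mu+Nq_0)/\mu^2$, which tends to zero uniformly.

The three steps give $\mathbb P(\mathcal A_\Gamma)\le\mathbb P(\mathcal R)+o(1)\to0$. ∎

**Theorem VI.4 (Converse).** *Assume (A1)–(A3), (1) and $\mathrm{PFA}\le\alpha$. If $\mathbb D(\mathbb P_{\boldsymbol Z}\|\mathbb Q)=o(A)$, then $\liminf\mathrm{ADD}/A\ge T^\star$. If $\mathrm{ECB}=o(A)$, then $\liminf\mathrm{ADD}/A\ge(1+\lambda)/D_0$.*

*Proof.* Fix $0<T<T^\star$. Put $h=T/K$ and $\eta=2hD_1$, with $K$ so large that $T+2\eta/D_0<T^\star$. Let $w=Km$.

Let $\hat b_l$ be the fraction of probes in the $l$th block of length $m$ after $\Gamma$, rounded down to a multiple of $1/K$. After the change, the variables $L_t-D_{X_t}$ are bounded martingale differences. Rounding lowers $\sum_t D_{X_t}$ by at most $hD_1A$. So, with probability tending to one,

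$$
S_\Gamma(im)\le(\sigma_{\hat b}(ih)+\eta)A\qquad\text{for all }i\le K. \tag{9}
$$

Call a grid profile *exposed* if it violates (C2), or if $\sigma_b(ih)+\eta<B_b(ih)$ for some $i$ with $b_1+\dots+b_i>0$. There are finitely many grid profiles. By (9) and Lemmas VI.2 and VI.3, the probability that $\hat b$ is exposed tends to zero.

Take a grid profile $b$ that is not exposed, and prepend an idle interval of length $2\eta/D_0$. This adds $2\eta$ to the evidence and changes neither the boundary values nor (C2). For $t\in((i-1)h,ih]$ with $\int_0^tb>0$,

$$
\sigma_b(t)+2\eta\ge\sigma_b(ih)+\eta\ge B_b(ih)\ge B_b(t).
$$

The extended profile therefore satisfies (C2) and (C3). It is shorter than $T^\star$, so it violates (C1), which means $\sigma_b(T)+2\eta<1+\lambda$.

By (9), $S_\Gamma(w)\le(1+\lambda-\eta)A$ with probability tending to one. Lemma VI.1 then gives $\mathbb P\{\tau>\Gamma+w\}\to1$, so $\liminf\mathrm{ADD}/A\ge T$.

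For the second claim, fix $T<(1+\lambda)/D_0$ and choose $K$ with $TD_0+2\eta<1+\lambda$. Case 2 of Lemma VI.2 shows that $\hat b\equiv0$ with probability tending to one. Then (9) and Lemma VI.1 apply as before. ∎

## VII. Achievability Scheme and Its First-Order Asymptotics

### A. Preliminaries and the Staged Policy

**Lemma VII.1.** *For every $T'>T^\star$ there are $K\ge1$, durations $h_0,\dots,h_K>0$ with sum less than $T'$, rates $b_0=0$ and $b_1,\dots,b_K\in[0,1]$, thresholds $a_0,\dots,a_K$, and numbers $s_1,\dots,s_K\in(0,1/2]$ with the following properties. Writing $\sigma_i=a_0+\dots+a_i$,*

$$
0<a_l<h_lD(b_l)\quad(0\le l\le K),\qquad \sigma_K>1+\lambda, \tag{10}
$$

$$
\sum_{l=1}^Kh_lE(b_l)<1,\qquad \sigma_{i-1}>1-s_i+\sum_{l=1}^ih_l\Psi_{s_i}(b_l)\quad(1\le i\le K). \tag{11}
$$

*Proof.* By (6), there is a feasible profile $b$ of length $T<\min\{T',(1+\lambda)/D_0\}$. By (C1) it cannot idle throughout. Let $t_0$ be the time at which it starts probing. For small $\eta>0$, choose $t_0<t_1<\dots<t_K=T$ with gaps at most $\eta$, such that $b$ equals a constant $b_l$ on $(t_{l-1},t_l)$. For $l\ge1$ set

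$$
h_l=(1-\eta)(t_l-t_{l-1}),\qquad a_l=(1-2\eta)(t_l-t_{l-1})D(b_l).
$$

Also set $a_0=D_0t_0+\eta(2TD_1+D_1+1)$ and $h_0=(a_0+\eta)/D_0$. The total duration is $T+O(\eta)$, and (C2) gives the first part of (11).

We have $\sigma_i\ge\sigma_b(t_i)+\eta(D_1+1)$ for all $i$, so (10) holds. The same bound and (C3) give $\sigma_{i-1}\ge\sigma_b(t_i)+\eta>B_b(t_i)$. Since $\Psi\ge0$, the second part of (11) holds at the minimizer defining $B_b(t_i)$. By continuity, $s_i$ can be taken positive. ∎

**Definition VII.2 (The Staged Policy).** Put $m_l=\lceil h_lA\rceil$, $n_l=\lfloor b_lm_l\rfloor$ and $\bar m=\sum_{l=0}^Km_l$. Divide time into frames of length $F=\lceil A^3\rceil$. In each frame Alice starts afresh and proceeds as follows.

1. She idles until a *trigger*. This is the first position in $[m_0,F-\bar m+m_0]$ at which the last $m_0$ values of $L_t$ sum to at least $a_0A$.
2. She then runs stages $l=1,\dots,K$. Stage $l$ has $m_l$ slots, of which $n_l$ uniformly chosen ones carry probes. It is *passed* if its values of $L_t$ sum to at least $a_lA$.
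3. If a stage fails, she idles for the rest of the frame. If all stages are passed, she stops.

This is a policy in the sense of Sec. III: within a stage, $\beta_t$ is the number of remaining probes divided by the number of remaining slots. We also allow $K=0$, in which case Alice stops after the trigger and never probes.

### B. False Alarms and Delay

Let $\nu$ be the index of the first frame that contains $\Gamma$ or in which Alice decides to stop. Let $\mathcal C$ be the event that frame $\nu$ contains $\Gamma$, has its trigger in $(\Gamma,\Gamma+m_0]$, and has all its stages passed.

**Lemma VII.3.** *Under (10), we have $\mathrm{PFA}\le\alpha$, $\mathbb P(\mathcal C^c)=O(A^{-2})$ and $\mathrm{ADD}\le\bar m+O(1)$. Given $\mathcal C^c$, the expected number of probes from frame $\nu$ onward is $O(A)$.*

*Proof.* Consider a frame in state $0$. Markov's inequality for likelihood ratios and a union bound over trigger positions give

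$$
\Pr\{\text{a trigger occurs and stages }1,\dots,i\text{ are passed}\}\le Fe^{-\sigma_iA},\qquad 0\le i\le K. \tag{12}
$$

Hence $\mathbb P_k\{\tau\le k\}\le(k+F)e^{-\sigma_KA}$, and so $\mathbb P\{\tau\le\Gamma\}\le(e^A+F)e^{-\sigma_KA}$. By (10), this is at most $\alpha$ and exponentially small in $A$.

Since $\pi_k$ is decreasing, $\Gamma$ falls in the last $\bar m$ positions of its frame with probability at most $\bar m/F=O(A^{-2})$. Otherwise, $\mathcal C$ can fail only in three ways:

- $\tau\le\Gamma$;
- the frame containing $\Gamma$ has a trigger at or before $\Gamma$;
- the sum over $(\Gamma,\Gamma+m_0]$, or over a post-change stage, misses its threshold.

By (12), (10) and Hoeffding's inequality, these have total probability at most $e^{-cA}$.

Any frame after $\nu$ in which Alice is still running lies in state $1$. With conditional probability at least $1-e^{-cA}$, she completes all stages within its first $\bar m$ slots. So, given the history through frame $\nu$, the expected remaining time and number of probes are $O(A)$. Frame $\nu$ itself has at most $\bar m$ probes, which proves the last claim.

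On $\mathcal C$ the delay is at most $\bar m+1$. Therefore

$$
\mathrm{ADD}\le\bar m+1+O(A^{-2})\,O(A)+e^{-cA}O(F).\qquad∎
$$

### C. Covertness

We use the von Bahr–Esseen inequality [18]: martingale differences $\xi_j$ satisfy $\mathbb E|\sum_j\xi_j|^p\le2\sum_j\mathbb E|\xi_j|^p$ for $1\le p\le2$.

**Theorem VII.4 (Achievability).** *Assume (A1)–(A3) and (1). For every $T'>T^\star$, there are policies with $\mathrm{PFA}\le\alpha$, $\limsup\mathrm{ADD}/A\le T'$ and $\mathbb D(\mathbb P_{\boldsymbol Z}\|\mathbb Q)\to0$. If $T'>(1+\lambda)/D_0$, they can be chosen with $\mathrm{ECB}=0$.*

*Proof.* The last claim is Lemma VII.3 with $K=0$. For the first, take the parameters of Lemma VII.1. By Lemma VII.3, only covertness remains to be shown.

**Step 1: Renewal structure.** The prior is memoryless and the policy restarts in each frame. Hence $\nu$ is geometric, with $w_j\triangleq\mathbb P\{\nu=j\}=\varepsilon(1-\varepsilon)^{j-1}$. By (12), $\rho\le\varepsilon\le2F\rho$.

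Given $\nu=j$, the first $j-1$ frames are i.i.d. They are independent of the process from frame $j$ onward, whose law after a time shift does not depend on $j$. In particular, $\mathcal C$ is independent of $\nu$.

Let $f$ be the density, with respect to $Q^{\otimes F}$, of Eve's output in a frame before $\nu$. Let $g$ be its density in frame $\nu$ given $\mathcal C$.

In a constant state, the probability of passing a stage does not depend on the probe positions. These positions therefore remain uniform and independent given the trigger time and the test outcomes. By (A1), $g$ is a mixture of time shifts of the ratio $R_1$ for stages $1,\dots,K$. Likewise,

$$
f=1+\sum_{i=1}^Ku_i,\qquad u_i=\omega_i(f_i-1),
$$

where $f_i$ is a mixture of time shifts of $R_0$ for stages $1,\dots,i$. Here $\omega_i$ is the conditional probability that exactly $i$ stages are run. By (12), $\omega_i\le2Fe^{-\sigma_{i-1}A}$.

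**Step 2: Moments in one frame.** Put $p_i=1/(1-s_i)\in(1,2]$. Minkowski's inequality, Lemma IV.2 and (11) give $\|u_i\|_{p_i}\le e^{-(1-s_i+c)A}$. Thus $\|u_i\|_{p_i}^{p_i}=o(\rho)$.

The sum in the second bound of Lemma IV.2 vanishes at $p=1$, and its derivative there is $\sum_lh_lE(b_l)<1$. We can therefore fix $p\in(1,\min_ip_i]$ such that

$$
\varepsilon^{p-1}\|g-1\|_p^p\to0. \tag{13}
$$

For $u\ge-1$ we have $(1+u)^p\le1+pu+4\min\{u^2,|u|^p\}$. For $u=\sum_iu_i$, this minimum is at most $K^2\sum_i|u_i|^{p_i}$, because $p\le p_i\le2$. Since $f$ has mean one,

$$
\|f\|_p^p\le1+\zeta,\qquad \zeta\triangleq4K^2\sum_i\|u_i\|_{p_i}^{p_i}=o(\varepsilon). \tag{14}
$$

**Step 3: The whole sequence, given $\mathcal C$.** Let $Z_{(j)}$ be Eve's output in frame $j$, and put $\Phi_j=\prod_{i<j}f(Z_{(i)})$. Given $\mathcal C$, Alice is silent after frame $\nu$. By (A3), the conditional density of $\boldsymbol Z$ with respect to $\mathbb Q$ is

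$$
\Lambda=\sum_jw_j\Phi_j\,g(Z_{(j)})=\sum_jw_j\Phi_j+\sum_jw_j\Phi_j\big(g(Z_{(j)})-1\big).
$$

Under $\mathbb Q$, the terms of the last sum are martingale differences. By (14),

$$
\sum_jw_j\|\Phi_j\|_p\le\sum_jw_j\|\Phi_j\|_p^p\le\sum_jw_j(1+\zeta)^{j-1}\le\frac{\varepsilon}{\varepsilon-\zeta}\to1 .
$$

Apply the von Bahr–Esseen inequality to the partial sums, using $w_j^p\le\varepsilon^{p-1}w_j$. Together with (13), this yields

$$
\|\Lambda\|_p\le\frac{\varepsilon}{\varepsilon-\zeta}+\Big(2\varepsilon^{p-1}\|g-1\|_p^p\,\frac{\varepsilon}{\varepsilon-\zeta}\Big)^{1/p}\to1 .
$$

By Jensen's inequality, $\mathbb D(\mathbb P_{\boldsymbol Z|\mathcal C}\|\mathbb Q)\le\frac{p}{p-1}\ln\|\Lambda\|_p\to0$.

**Step 4: The exceptional event.** Given $\mathcal C^c$, condition further on $\nu$, on $\Gamma$, and on Alice's inputs and outputs from frame $\nu$ onward. By convexity, this can only increase the average relative entropy. Each earlier frame contributes at most $\zeta/(p-1)$, by (14). Each probe from frame $\nu$ onward contributes at most $\max_\theta\mathbb D(Q^1_\theta\|Q)$. By Lemma VII.3,

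$$
\mathbb D(\mathbb P_{\boldsymbol Z|\mathcal C^c}\|\mathbb Q)\le\frac{\zeta}{(p-1)\varepsilon}+O(A)=O(A).
$$

A final use of convexity gives $\mathbb D(\mathbb P_{\boldsymbol Z}\|\mathbb Q)\le o(1)+O(A^{-2})\,O(A)\to0$. ∎

**Remark VII.5.** The same lemmas give the unconstrained constant $(1+\lambda)/D_1$ quoted in Sec. I. For the lower bound, use Lemma VI.1 and the fact that $S_\Gamma(w)\le wD_1+o(A)$ with probability tending to one. For the upper bound, run the policy with $K=0$ using input $1$ in place of input $0$.

## VIII. Numerical Results

We keep the active channel of the example in [1], namely $P_0^1=\mathrm{Ber}(0.2)$ and $P_1^1=\mathrm{Ber}(0.8)$, so that $D_1\approx0.8318$. We add a weak passive channel $P_0^0=\mathrm{Ber}(0.4)$, $P_1^0=\mathrm{Ber}(0.6)$, so that $D_0\approx0.0811$.

For Eve we use the post-change channel of that example in both states: $Q=\mathrm{Ber}(0.3)$ and $Q^1_\theta=\mathrm{Ber}(0.7)$. Then $\mathbb D(Q_1^1\|Q)\approx0.3389$ and $\frac12\ln(1+\chi_{2,0})\approx0.2832$, so (7) holds for $\lambda\le1.95$.

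The table lists the limits of the optimal $\mathrm{ADD}/\ln(1/\rho)$. These are evaluations of the asymptotic formulas, not simulations at finite $\rho$.

| $\lambda$ | ECB constraint | Relative entropy constraint | No constraint |
|---|---|---|---|
| 0 | 12.33 | 6.77 | 1.20 |
| 0.5 | 18.50 | 7.37 | 1.80 |
| 1 | 24.66 | 7.97 | 2.40 |
| 1.5 | 30.83 | 8.57 | 3.01 |

At $\alpha=\rho$, the ECB overstates the first-order delay by a factor of about $3.1$. In this example Alice probes in every slot of a burst, yet Eve's relative entropy tends to zero.

## References

[1] Y.-F. Lo and M. R. Bloch, "Covert Bayesian quickest change detection," arXiv:2605.16140, 2026.

[2] B. A. Bash, D. Goeckel, and D. Towsley, "Limits of reliable communication with low probability of detection on AWGN channels," *IEEE J. Sel. Areas Commun.*, vol. 31, 2013.

[3] M. R. Bloch, "Covert communication over noisy channels: A resolvability perspective," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

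[4] M. Tahmasbi and M. R. Bloch, "Active covert sensing," *Proc. IEEE ISIT*, 2020.

[5] M.-C. Chang and M. R. Bloch, "Covert online decision making: From sequential hypothesis testing to stochastic bandits," arXiv:2311.12176, 2023.

[6] B. A. Bash, D. Goeckel, and D. Towsley, "Covert communication gains from adversary's ignorance of transmission time," *IEEE Trans. Wireless Commun.*, vol. 15, 2016.

[7] V. Dani, V. Ramaiyan, and D. Jalihal, "Covert communication over asynchronous channels with timing advantage," *Proc. IEEE ITW*, 2021.

[8] S.-Y. Wang, K. S. K. Arumugam, and M. R. Bloch, "Bounds on covert capacity with sub-exponential random slot selection," arXiv:2409.07777, 2024.

[9] Yu. I. Ingster, "Some problems of hypothesis testing leading to infinitely divisible distributions," *Math. Methods Statist.*, vol. 6, 1997.

[10] D. Donoho and J. Jin, "Higher criticism for detecting sparse heterogeneous mixtures," *Ann. Statist.*, vol. 32, 2004.

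[11] T. T. Cai and Y. Wu, "Optimal detection for sparse mixtures," arXiv:1211.2265, 2012.

[12] T. Banerjee and V. V. Veeravalli, "Data-efficient quickest change detection with on-off observation control," arXiv:1105.1361, 2011.

[13] P. V. N. Lubenia and T. Banerjee, "Quickest change detection with cost-constrained experiment design," arXiv:2509.14186, 2025.

[14] V. Chandar and A. Tchamkerten, "Sampling constrained asynchronous communication: How to sleep efficiently," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[15] A. R. Ramtin, P. Nain, and D. Towsley, "Quickest change detection in discrete-time in presence of a covert adversary," arXiv:2601.20022, 2026.

[16] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge University Press, 2011, ch. 2.

[17] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

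[18] B. von Bahr and C.-G. Esseen, "Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$," *Ann. Math. Statist.*, vol. 36, 1965.
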